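# The Cost of Instrumental Variables in Entropy Balancing with Multivariate Continuous Treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent strategy for multivariate continuous treatments selects the confounders and outcome predictors, discards the instruments, and passes the selected covariates to entropy balancing. We ask what the balancing step pays for a given covariate set, and answer this in the Gaussian linear treatment model. Let $\Lambda$ and $V$ be Wilks' lambda and Pillai's trace between $q$ treatments and $p$ selected covariates. The sample size at which balancing weights begin to exist is $pq\sqrt{(1+V)/\Lambda}$ up to absolute constants, for all dimensions and all strengths of dependence. As $V\to\infty$, there is a sharp threshold at $e^{-1}pq\sqrt{2\pi V/\Lambda}$. Instruments raise this requirement, yet they can lower the asymptotic variance of an estimated effect by an arbitrarily large factor. Confounders and predictors form an optimal set against all possible instruments if and only if a certain condition number is at most $7+4\sqrt3$. The largest possible gain is determined exactly.

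**Keywords**: canonical correlation; covariate selection; entropy balancing; multivariate continuous treatments; phase transition

## 1 Introduction

Estimating a causal effect from observational data requires a choice of covariates for adjustment. Candidates are commonly sorted into four groups:

1. instruments $X_I$, which act on the treatment only;
2. confounders $X_C$, which act on the treatment and the outcome;
3. predictors $X_P$, which act on the outcome only;
4. spurious variables $X_S$, which act on neither.

The usual advice is to keep $X_C\cup X_P$ (Brookhart et al., 2006). Chen and Zhou (2023) design a selection procedure with this target for multivariate continuous treatments. They then estimate the effect by entropy balancing for multivariate treatments (EBMT; Chen and Zhou, 2022). This raises a question: what does the balancing step pay for a covariate, and in particular for an instrument? There are two possible costs. The weights may fail to exist, and the estimator may lose precision.

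For a binary treatment, Zhao and Percival (2017) analyse entropy balancing in fixed dimension, and Candès and Sur (2020) solve the related separability problem in proportional dimension. For one continuous treatment, Fong et al. (2018) and Tübbicke (2022) construct decorrelating weights, while Sengupta and Imai (2026) use slack terms to secure feasibility. For several treatments, Chen and Zhou (2022) note that their algorithm can fail in high dimension and leave that case open.

The best general result we know on existence is due to Hayakawa et al. (2023). With $d$ constraints and a target of Tukey depth $\alpha$, it places the required sample size between $1/(2\alpha)$ and $(3d+1)/\alpha$. For EBMT these bounds differ by a factor of order $pq$.

On precision, the usual advice is justified for least squares by Henckel et al. (2022) and for nonparametric adjustment by Rotnitzky and Smucler (2020). Okubo (2026) shows that it can fail when the estimand is changed. None of these results covers EBMT.

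This paper determines both costs. We close the gap of order $pq$ uniformly over all Gaussian models, and find the exact threshold when Pillai's trace diverges. We then show that, with the estimand held fixed, balancing an instrument can improve precision. In our model this requires at least two treatments, and we characterize when it can happen.

Section 2 gives the notation and assumptions, and Section 3 describes the balancing problem. Section 4 states the results, Section 5 evaluates them in examples, and Section 6 concludes. The proofs are in the Appendix.

## 2 Notation and Assumptions

We observe $n$ independent copies of an outcome $Y$, a treatment $T\in\mathbb R^q$ and the covariates. Treatments and covariates are centred at their population means.

**Assumption 1 (Treatment model).** The four covariate groups are independent nonsingular normal vectors, and $T=B_C'X_C+B_I'X_I+\epsilon$. The error $\epsilon\sim N_q(0,\Sigma)$ is independent of the covariates, and $\Sigma\succ0$.

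**Assumption 2 (Outcome model).** $Y=Y(T)$, where $Y(t)=\beta_0+\beta't+\alpha_C'X_C+\alpha_P'X_P+\varepsilon$. The error $\varepsilon$ is independent of the treatments and covariates, with mean zero and variance $\sigma^2\in(0,\infty)$.

These assumptions include the linear simulation design of Chen and Zhou (2023). Fix a set $J$ of $p\ge1$ covariates and write $X=X_J$. Let $\Sigma_T$ and $\Sigma_{T|J}$ be the marginal and conditional covariance matrices of $T$. Let $\rho_1\ge\rho_2\ge\cdots$ be the canonical correlations of $T$ and $X$. Wilks' lambda and Pillai's trace are
$$\Lambda=\prod_j(1-\rho_j^2)=\frac{\det\Sigma_{T|J}}{\det\Sigma_T},\qquad V=\sum_j\rho_j^2 .$$

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the operator norm, and $\mathbf I$ for an identity matrix. The symbol $\lesssim$ hides an absolute constant.

## 3 Entropy Balancing on a Selected Covariate Set

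### 3.1 Balancing weights

Let $g(T,X)=(\mathrm{vec}(TX'),T,X)\in\mathbb R^d$, where $d=pq+p+q$, and let $g_i=g(T_i,X_i)$. The EBMT weights $\hat w_i$ minimize $\sum_iw_i\log w_i$ subject to
$$\sum_{i=1}^n w_ig_i=0,\qquad \sum_{i=1}^nw_i=1,\qquad w_i>0. \tag{1}$$
They are proportional to $e^{-\hat\gamma'g_i}$, where $\hat\gamma$ minimizes $\sum_ie^{-\gamma'g_i}$. The estimator $\hat\beta_J$ is the slope in the weighted regression of $Y$ on $(1,T)$. Let $\pi_n$ be the probability that (1) has a solution.

### 3.2 Canonical coordinates

The constraints are unchanged by separate invertible linear maps of $T$ and $X$. Pass to canonical variates and divide the $j$th pair by $(1-\rho_j^2)^{1/2}$. The law $\mathbb P$ of $(T,X)$ then satisfies
$$\frac{d\mathbb P}{d\mathbb P_0}=\sqrt\Lambda\,e^{s},\qquad s=T'RX. \tag{2}$$
Here $\mathbb P_0=N(0,\mathbf I_{q+p})$, and $R$ is the $q\times p$ diagonal matrix of canonical correlations.

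### 3.3 Separating functions

Let $\mathcal H$ be the space of functions $h(t,x)=a't+b'x+t'Ax$. If some $h\in\mathcal H$ is positive at every observation, (1) has no solution. If every nonzero $h\in\mathcal H$ is positive at some observation, then $0$ is interior to $\mathrm{conv}\{g_i\}$, and (1) has a solution.

A nonzero $h$ vanishes with probability zero, so any $d$ or fewer of the $g_i$ are almost surely linearly independent. A vanishing convex combination must therefore use vectors that span $\mathbb R^d$, which makes $0$ an interior point. Hence $\pi_n=\mathbb P(0\in\mathrm{conv}\{g_i\})$, which is nondecreasing in $n$. In particular, our impossibility results apply to every method that imposes these constraints on nonnegative weights.

## 4 Finite and Large Sample Properties

The first two theorems require only that $(T,X)$ be centred, normal and nonsingular.

**Theorem 1.** *Let $n_0=d\sqrt{(1+V)/\Lambda}$. There is an absolute constant $c_0$ such that, for all $p,q\ge1$ and all canonical correlations,*

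*(i) $\pi_n\ge1-2^{-d}$ whenever $n\ge22\,n_0$;*

*(ii) $\pi_n\le c_0\,n/n_0$ for every $n$.*

Under Assumption 1, predictors and spurious variables enter $n_0$ only through $d$. Adding the instruments to $C\cup P$ also multiplies $\Lambda^{-1/2}$ by $(\det\Sigma_{T|C}/\det\Sigma)^{1/2}$, which can be exponential in $q$.

**Theorem 2.** *Consider any sequence of models with $V\to\infty$, and put*
$$n^*=\frac{pq}{e}\sqrt{\frac{2\pi V}{\Lambda}} .$$

*(i) If $\limsup n/n^*<1$, then $\pi_n\to0$.*

*(ii) If $\liminf n/n^*>1$, then $\pi_n\to1$.*

The ratio $p/q$ is unrestricted, and canonical correlations may approach one at any speed. Since $\Lambda\le e^{-V}$, the ratio $n^*/d$ diverges, so the threshold lies outside the proportional regime.

We now turn to precision.

**Theorem 3.** *Let Assumptions 1 and 2 hold, with the model and $J\supseteq C$ fixed. As $n\to\infty$, $n\sum_i\hat w_i^2\to1/\Lambda$ almost surely, and $\sqrt n(\hat\beta_J-\beta)\to N(0,\Gamma_J)$ in distribution, where*
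$$\Gamma_J=\frac{\sigma_J^2}{\Lambda}\,\Sigma_{T|J}^{-1}\Sigma_T\Sigma_{T|J}^{-1},\qquad \sigma_J^2=\sigma^2+\mathrm{Var}(\alpha_P'X_P\mid X_J).$$

Thus the effective sample size $1/\sum_i\hat w_i^2$ is asymptotically $n\Lambda$. The proof shows that the limiting weight is $f(t\mid X=0)f(x\mid T=0)/f(t,x)$. Unless $T$ and $X$ are independent, this differs from the stabilized weight $f(t)/f(t\mid x)$ that motivates EBMT.

For one treatment, $\Gamma_J=\sigma_J^2/\{\Sigma_T(1-\rho_1^2)^3\}$, so an instrument never helps. For several treatments, let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Sigma_{T|C}^{-1}\Sigma_T$. Put $k_0=(\kappa+1)/(2\sqrt\kappa)$ and
$$\mathcal G(\kappa)=\max_{0\le c\le1}\ \frac c4\Big\{(1-c)k_0+\sqrt{4c+(1-c)^2k_0^2}\Big\}^2 .$$

**Theorem 4.** *Let Assumptions 1 and 2 hold.*

*(i) For every $J\supseteq C$ and $a\in\mathbb R^q$, $\ a'\Gamma_{C\cup P}\,a\le\mathcal G(\kappa)\,a'\Gamma_J\,a$.*

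*(ii) $\mathcal G(\kappa)=1$ if and only if $\kappa\le7+4\sqrt3$, and $\mathcal G(\kappa)\sim\kappa/27$ as $\kappa\to\infty$.*

*(iii) If $\kappa>7+4\sqrt3$, there is a model with the same law of $(Y,T,X_C,X_P)$ and a single instrument in which (i) is an equality for $J=C\cup P\cup I$ and some $a\ne0$.*

Theorem 4 justifies the target $X_C\cup X_P$ for every contrast when $\kappa\le7+4\sqrt3\approx13.93$, and shows that this range cannot be enlarged. Leaving it requires strong and uneven confounding: the largest squared canonical correlation with $X_C$ must exceed $4\sqrt3-6\approx0.93$. The gain concerns particular contrasts, since instruments never reduce $\det\Gamma_J=\sigma_J^{2q}\Lambda^{-q-2}/\det\Sigma_T$.

## 5 Numerical Examples

The following values are computed from the formulas above.

**Two treatments.** Consider the linear design of Chen and Zhou (2023), with five confounders, five predictors and five instruments. Their loadings on the second treatment are random. We take the case in which three confounders and two instruments load on it, which gives $\kappa=1.37$.

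| Set $J$ | $d$ | $\Lambda$ | $V$ | $n_0$ | $(\Gamma_J)_{11}$ |
|---|---|---|---|---|---|
| $C\cup P$ | 32 | 0.329 | 0.84 | 76 | 1.19 |
| $C\cup P$ and five spurious variables | 47 | 0.329 | 0.84 | 111 | 1.19 |
| $C\cup P\cup I$ | 47 | 0.021 | 1.68 | 531 | 593 |

**Many treatments.** If $p=q=20$ and every $\rho_j^2=1/2$, there are only $440$ constraints, but $n^*\approx1.2\times10^6$.

**A helpful instrument.** Let $T_1=X_I+\epsilon_1$ and $T_2=bX_C+X_I+\epsilon_2$, with independent standard normal variables on the right and no predictors. Then
$$(\Gamma_C)_{11}=\sigma^2(2b^2+3)(b^2+6)/27,\qquad(\Gamma_{C\cup I})_{11}=2\sigma^2(2b^2+3).$$
Balancing the instrument divides the asymptotic variance for the first treatment by $(b^2+6)/54$.

## 6 Conclusion and Discussion

In the Gaussian model, the dimensions and two classical measures of multivariate association determine the order of the sample size needed for entropy balancing. Instruments always make exact balance harder to achieve. With several treatments, however, they can improve the estimate of an individual effect, so the best covariate set can depend on the contrast.

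The results treat the selected set as fixed and use Gaussian covariates with population centring. For bounded $V$ we obtain the threshold only up to absolute constants. The variance results assume fixed dimensions and a linear outcome, and the variance near the existence threshold remains open.

## Appendix

### Standard tools

Below, $Z,Z_0,Z_1,\dots$ are independent standard normal variables, and "w.h.p." means with probability tending to one.

**(F1)** (Hayakawa et al., 2023, Theorem 14 of the arXiv version.) Let $g_i\in\mathbb R^d$ be i.i.d. and $\alpha=\inf_{c\ne0}\mathbb P(c'g_1\le0)$. If $n\ge3d/\alpha$, then $\mathbb P(0\in\mathrm{conv}\{g_1,\dots,g_n\})>1-2^{-d}$.

**(F2)** (Gordon, 1985.) Let $\mathsf X_{x,y}$ and $\mathsf Y_{x,y}$ be continuous centred Gaussian processes on a product of compact sets. Suppose $\mathbb E\mathsf X_{x,y}\mathsf X_{\tilde x,\tilde y}\ge\mathbb E\mathsf Y_{x,y}\mathsf Y_{\tilde x,\tilde y}$, with equality when $x=\tilde x$. For continuous $\psi$, $\min_x\max_y(\mathsf X+\psi)$ stochastically dominates $\min_x\max_y(\mathsf Y+\psi)$.

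**(F3)** (Symmetrization and contraction; Ledoux and Talagrand, 1991.) Let $(c_k,\Delta_k)$, $k\le M$, be i.i.d. with $|c_k|\le1$, and let $f$ be 1-Lipschitz with $f(0)=0$. With independent random signs $\epsilon_k$,
$$\mathbb E\sup_{x\in\mathcal B}\Big|\sum_k\big\{c_kf(\langle x,\Delta_k\rangle)-\mathbb Ec_kf(\langle x,\Delta_k\rangle)\big\}\Big|\le4\,\mathbb E\sup_{x\in\mathcal B}\Big|\Big\langle x,\sum_k\epsilon_k\Delta_k\Big\rangle\Big| .$$
If $\mathcal B$ lies in the unit ball, the right side is at most $4(M\,\mathbb E|\Delta_1|^2)^{1/2}$.

**(F4)** (Vershynin, 2018.) A standard normal $a\times b$ matrix $H$ has $\mathbb E\|H\|^2\lesssim a+b$. For $M$ i.i.d. vectors $x_k\in\mathbb R^r$ of bounded sub-Gaussian norm, $\mathbb E\|\sum_k(x_kx_k'-\mathbb Ex_kx_k')\|=O(\sqrt{Mr}+r)$. By symmetrization, the same bound holds for $\mathbb E\|\sum_k\epsilon_kx_kx_k'\|$.

Put $\nu=|R'T|$ and, when $R\neq0$, $v=R'T/\nu$. Under $\mathbb P_0$, the variable $s$ is $N(0,\nu^2)$ given $T$, and $\mathrm{Var}_0(T'BT)\le2|B|^2$ for every matrix $B$. Thus $\mathbb E_0\nu^2=V$ and $\mathrm{Var}_0(\nu^2)\le2V$. Since $1+2x\rho_j^2\ge(1+2x)^{\rho_j^2}$, for $V>2$ we also have
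$$\mathbb E_0\nu^{-2}=\int_0^\infty\prod_j(1+2x\rho_j^2)^{-1/2}dx\le\frac1{V-2}. \tag{3}$$
The constraints (1) are symmetric in $T$ and $X$, so we assume $q\le p$ when proving Theorems 1 and 2.

### Proof of Theorem 1

The first lemma turns an approximate separator into an exact one. Its use of fresh coordinates in successive stages follows Kim and Roche (1998). Define
$$\Psi(y)=(1-y)_+^2+e^{-\max(y,1)}.$$
Then $\Psi(y)\le3e^{-y}$ for all $y$, and $\Psi(y)\ge1$ for $y\le0$.

**Lemma 1.** *Let $0\le q\le p$. Let $(y_k)$ be a finite or countable family of reals, and let $(T_k,X_k)$ be i.i.d. $N(0,\mathbf I_{q+p})$. The probability that no $h\in\mathcal H$ satisfies $y_k+h(T_k,X_k)>0$ for all $k$ is $\lesssim\sum_k\Psi(y_k)/\{(p+1)(q+1)\}$.*

*Proof.* Put $D=(p+1)(q+1)$ and assume $\Phi_0=\sum_k\Psi(y_k)<\infty$. Let $r$ be the number of integers $j\ge1$ with $p2^{-j}\ge4$, so that $D\le64\cdot4^r$. For $1\le j\le r$ choose disjoint groups $T^{(j)}$ of $\lfloor q2^{-j}\rfloor$ treatments and $X^{(j)}$ of $\lfloor p2^{-j}\rfloor$ covariates.

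Stage $j$ uses the independent symmetric vectors $\xi_k=(1,T_k^{(j)})\otimes X_k^{(j)}$. Inverse chi-square moments give $\mathbb E|\xi_k|^{-2}\lesssim4^j/D$. For $|a|\le1/2$, write $\langle a,\xi\rangle=(a_0+A'T^{(j)})'X^{(j)}$. Then
$$\mathbb Ee^{\langle a,\xi\rangle}\le e^{|a_0|^2}\det(\mathbf I-2AA')^{-1/2}\le e^{1/4}\sqrt2<2. \tag{4}$$

Condition on the earlier stages. Let $y_k$ now denote the current scores, and let $\Phi=\sum_k\Psi(y_k)<\infty$. Define
$$b_k=(1-y_k)_+\,\xi_k/|\xi_k|^2,\qquad a=\sum_kb_k,\qquad a_k=a-b_k .$$
The sum has finitely many nonzero terms, and $a_k$ is independent of $\xi_k$. Abort if $\sup_k|a_k|>1/16$. Since $\mathbb E|a|^2=\mathbb E\sum_k|b_k|^2\lesssim4^j\Phi/D$, this has probability $\lesssim4^j\Phi/D$.

Otherwise replace $y_k$ by
$$y_k^{\rm new}=8(y_k+\langle a,\xi_k\rangle)=8\max(y_k,1)+8\langle a_k,\xi_k\rangle .$$
Apply (4) to the $k$th term on the event $|a_k|\le1/16$. This gives
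$$\mathbb E[\Phi^{\rm new};\ \text{no abort}]\le6\sum_ke^{-8\max(y_k,1)}\le6e^{-7}\Phi\le\Phi/100 .$$

The total probability of aborting is therefore $\lesssim\sum_j4^j100^{1-j}\Phi_0/D\lesssim\Phi_0/D$. The probability of finishing with a nonpositive score is at most $100^{-r}\Phi_0\le64\Phi_0/D$. In terms of the initial scores, the final ones are $8^r\{y_k+h(T_k,X_k)\}$ for some $h\in\mathcal H$. ∎

**Part (i).** For $h\in\mathcal H$, the four numbers $h(\pm t,\pm x)$ sum to zero, so one of them is nonpositive. These sign changes preserve $\mathbb P_0$ and $|s|$. By (2) and the convexity of $x\mapsto e^{-\sqrt x|Z|}$,
$$\mathbb P(h\le0)\ge\frac{\sqrt\Lambda}4\,\mathbb E_0e^{-|s|}\ge\frac{\sqrt\Lambda}4\,\mathbb Ee^{-\sqrt V|Z|}\ge\frac14\sqrt{\frac{\Lambda}{\pi(1+V)}} .$$
The last step uses the lower bound $2/(x+\sqrt{x^2+4})$ for the normal Mills ratio. Now apply (F1) and $12\sqrt\pi<22$.

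**Part (ii).** Let block 1 consist of the first $\lceil q/2\rceil$ canonical pairs, and let $z$ denote the remaining variables, which form block 2. The blocks are independent. With subscripts indicating blocks, $s=s_1+s_2$, $\Lambda=\Lambda_1\Lambda_2$ and $V_1\ge V/2$.

By (2), $\mathbb P(s_1\le t)=\sqrt{\Lambda_1}\,\mathbb E_0[e^{s_1};s_1\le t]\le\sqrt{\Lambda_1}e^t$. When $V_1\ge4$, (3) also bounds the $\mathbb P_0$-density of $s_1$ by $(V_1-2)^{-1/2}$. Hence
$$\mathbb P(s_1\le t)\le\alpha_1e^t\quad\text{for all }t,\qquad\text{where }\alpha_1\lesssim\sqrt{\Lambda_1/(1+V)} .$$
Generate $s_1$ from a uniform variable $U$ by its quantile function. Then $s\ge t:=\log(U/\alpha_1)+s_2$.

Take a Poisson sample size with mean $n$. The pairs $(U,z)$ form a Poisson process of intensity $n\,du\,\mathbb P(dz)$ on $0<u<1$. Add points by extending this intensity to all $u>0$. By (2), the intensity of $(t,z)$ is then
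$$me^t\,dt\,\mathbb P_0(dz),\qquad m=n\alpha_1\sqrt{\Lambda_2}.$$
Thus, given the $t_k$, the $z_k$ are independent standard normal vectors.

Apply Lemma 1 to block 2 with $y_k=2t_k$. We have $\mathbb E\sum_k\Psi(2t_k)=m\int\Psi(2t)e^tdt\lesssim m$ and $(p_2+1)(q_2+1)\ge pq/4$. So some function $2s+h\in\mathcal H$ is positive on the whole sample, except with probability $\lesssim m/(pq)\lesssim n/n_0$. The Poisson sample size is at least $n$ with probability at least $1/2$, and monotonicity of $\pi_n$ completes the proof. ∎

### Proof of Theorem 2

The constant comes from a Gaussian perceptron calculation (Gardner, 1988; Stojnic, 2013). The replacement argument in part (i) follows Montanari and Saeed (2022) and Bandeira and Maillard (2025). In part (ii), the comparison is related to that of Akhtiamov et al. (2024), and splitting off large singular values parallels the treatment of ellipsoid fitting by Misiakiewicz and Wen (2026).

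Put $N=pq$. Since $p\ge q\ge V$, we have $q\to\infty$, $q=o(N)$ and $n^*\to\infty$. By monotonicity it suffices to treat a Poisson sample size with mean $\lambda n^*$, for fixed $\lambda<1$ in (i) and fixed $\lambda>1$ in (ii).

**Part (i).**

*Step 1: a process containing the sample.* Fix $\delta>0$ with $\lambda<(1-\delta)^{5/2}$. Block 1 now contains the first $\lceil(1-\delta)q\rceil$ canonical pairs and $\lceil(1-\delta)(p-q)\rceil$ unpaired covariates. The remaining variables $z$ form block 2. Then $V_1\ge(1-\delta)V$, $p_1q_1\sim(1-\delta)^2N$ and $p_2q_2\sim\delta^2N$. Throughout part (i), $T,X,R,\nu,v$ refer to block 1.

Take a Poisson process $(t_k)$ on $\mathbb R$ with intensity $me^tdt$, where
$$m=\lambda n^*\sqrt{\Lambda/(2\pi)}\ \mathbb E_0\nu^{-1}=\lambda e^{-1}N\sqrt V\,\mathbb E_0\nu^{-1}.$$
Attach i.i.d. marks $(T,G,W,z)$ with independent components. Here $T$ has density $\nu^{-1}/\mathbb E_0\nu^{-1}$ relative to the standard normal law, $G\in\mathbb R^{p_1}$ and $z$ are standard normal, and $\mathbb P(W\ge x)=e^{-x^2/2}$ for $x\ge0$. Set
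$$\zeta=(t-s_2)/\nu,\qquad X=G+(\zeta-v'G)v,$$
and retain a point if $|\zeta|\le W$.

Then $s=t$. Integrating out $W$ and substituting $d\zeta=dt/\nu$ shows that the retained points have intensity $\lambda n^*\sqrt\Lambda e^sd\mathbb P_0$. They are therefore a copy of our sample. Every retained point satisfies
$$T'AX\ge F(A):=T'AG-(W+|v'G|)\,|T'Av|\quad\text{for all }A, \tag{5}$$
and $F$ involves neither $t$ nor $z$.

By (3) and Jensen's inequality, $\mathbb E_0\nu^{-1}\sim V_1^{-1/2}$, and the density of $T$ tends to $1$ in $L^2(\mathbb P_0)$. Hence $m\asymp N$. With $D=p_1q_1-1$, we can fix $\tau>0$ such that
$$\limsup me^{1+\tau}/D<1. \tag{6}$$

*Step 2: normal approximation.* Let
$$\mathcal A=\{A\in\mathbb R^{q_1\times p_1}:\langle A,R\rangle=0,\ |A|\le\sqrt2,\ \|A\|\le q^{-1/4}\}.$$
Two facts hold uniformly over $\mathcal A$.

(a) For fixed $r$, the law of $(F(A_1),\dots,F(A_r))$ is within $o(1)$ of $N(0,(\langle A_i,A_j\rangle)_{ij})$ in bounded Lipschitz distance.

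(b) $\mathbb Ee^{2|F(A)|}=O(1)$.

By Cauchy–Schwarz, it suffices to check them for standard normal $T$, with $4$ in place of $2$ in (b). The variance bound for quadratic forms gives $T'A_iA_j'T=\langle A_i,A_j\rangle+o_p(1)$. It also gives $\mathbb E_0(T'AR'T)^2\le4$, so $T'Av=o_p(1)$. Conditioning on $T$ proves (a).

Given $T$, the variable $F(A)$ has sub-Gaussian norm $\lesssim|A'T|$. For fixed $c$, $\mathbb E_0e^{c|A'T|^2}=\det(\mathbf I-2cAA')^{-1/2}$ is eventually bounded on $\mathcal A$. This proves (b).

*Step 3: a Gaussian problem.* Fix $L>0$, and define
$$\mathcal L(A)=\sum_{t_k\le L}(\tau-t_k-F_k(A))_+^2 .$$
Let $\mathcal L^0$ be the same sum with $F_k(A)$ replaced by $\langle A,\Xi_k\rangle$. Here the $\Xi_k$ are independent standard normal vectors in the $D$-dimensional space $R^\perp$, and $H$ is another such vector. In this step all sums run over $t_k\le L$.

Given the $t_k$, apply (F2), minimizing over unit vectors $w\ge0$ and maximizing over $A\in R^\perp$ with $|A|=\sqrt2$. Take
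$$\mathsf X=\sum_kw_k\langle A,\Xi_k\rangle+\sqrt2Z_0,\qquad\mathsf Y=\sqrt2\sum_kw_kZ_k+\langle A,H\rangle,\qquad\psi=\sum_kw_k(t_k-\tau).$$
The covariance difference is $(1-w'\tilde w)(2-\langle A,\tilde A\rangle)$, as required. Moreover,
$$\min\max(\mathsf Y+\psi)\ge\sqrt2|H|-\Big\{\sum_k(\tau-t_k-\sqrt2Z_k)_+^2\Big\}^{1/2}.$$

Since $\int(x-t)_+^2e^tdt=2e^x$, the sum in braces has mean at most $2me^{1+\tau}$. Its variance is $O(N)$. By (6), the right side exceeds a positive multiple of $\sqrt N$ w.h.p., so the term $\sqrt2Z_0$ is negligible. The minimax theorem then gives, w.h.p., an $A\in R^\perp$ with $|A|\le\sqrt2$ and $\mathcal L^0(A)=0$.

The solution of least norm has a rotation invariant law in $R^\perp$. By (F4) its operator norm is $O_p(q^{-1/2})$, so it lies in $\mathcal A$ w.h.p.

Choose an $\eta$-net $\mathcal A_\eta\subset\mathcal A$ containing $0$, with at most $(1+3/\eta)^N$ elements. If $\Xi$ is the matrix with rows $\Xi_k$, then $\min_{\mathcal A_\eta}\mathcal L^0\le\eta^2\|\Xi\|^2$ w.h.p. This minimum is always at most $\mathcal L^0(0)$, whose second moment is $O(N^2)$. Hence, for a constant $c_L$ independent of $\eta$,
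$$\mathbb E\min_{\mathcal A_\eta}\mathcal L^0\le c_L\eta^2N+o(N). \tag{7}$$

*Step 4: replacement.* For fixed $\vartheta>0$, the quantity $-\vartheta^{-1}\log\sum_{\mathcal A_\eta}e^{-\vartheta\mathcal L(A)}$ is at most $\min_{\mathcal A_\eta}\mathcal L$, and differs from it by at most $\vartheta^{-1}N\log(1+3/\eta)$.

Condition on the number of $t_k\le L$, so that these points are i.i.d. with density $e^{t-L}$. Replace the $F_k$ by their Gaussian versions one at a time. Each replacement changes the expectation of the quantity above by $\vartheta^{-1}|\mathbb E\log U-\mathbb E\log U^0|$ in absolute value, where
$$U=\int\exp\{-\vartheta(\tau-t_k-F_k(A))_+^2\}\,Q(dA)\in(0,1].$$
Here $U^0$ is the Gaussian version of $U$, and $Q$ is a probability measure on $\mathcal A_\eta$ independent of the $k$th point.

By (a), $\mathbb EU^r-\mathbb E(U^0)^r\to0$ for each $r$, uniformly in $Q$. By Jensen's inequality and (b), $\log U$ and $\log U^0$ are uniformly bounded in $L^2$. Truncating the logarithm and approximating it by polynomials on $[0,1]$ shows that each change is uniformly $o(1)$.

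The expected number of replacements is $me^L=O(N)$. Using (7), and letting $\vartheta\to\infty$ and then $\eta\to0$, we obtain
$$\mathbb E\min_{\mathcal A}\mathcal L=o(N). \tag{8}$$

*Step 5: exact separation.* Fix $K\ge\max(2,2/\tau)$ and take $L=K\tau/4$. Let $\hat A$ be a measurable minimizer in (8), and put $y_k=t_k+F_k(\hat A)$. The matrix $\hat A$ is independent of the points with $t_k>L$, and the $y_k$ are independent of all the marks $z_k$.

The definition of $\Psi$ gives
$$\Psi(Ky)\le e^{-K\tau/2}+2K^2(\tau-y)_+^2,\qquad\Psi(Ky)\le2K^2e^{-2y}.$$
Use the first bound and (8) for $t_k\le L$. Use the second bound and (b) for $t_k>L$. With an implied constant independent of $K$,
$$\mathbb E\sum_k\Psi(Ky_k)\le me^{L-K\tau/2}+o(N)+O(K^2me^{-L})=O(K^2e^{-K\tau/4}N)+o(N).$$

Apply Lemma 1 to block 2. By (5), some function $s+T'\hat AX+h(z)/K$ in $\mathcal H$ is positive on the whole sample, except with probability $O(\delta^{-2}K^2e^{-K\tau/4})+o(1)$. Letting $K\to\infty$ proves (i).

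**Part (ii).** Now $T,X,R,\nu,v$ refer to the full model. Fix $\lambda'\in(1,\lambda)$ and put $m=\lambda'N/e$.

*Step 1: a weight function.* Write $\mu(f)=\int\mathbb Ef(t,Z)e^tdt$. Direct integration shows that $\omega_0=(\sqrt2Z-t)_+$ satisfies
$$\mu(t\omega_0)=0,\qquad\mu(Z\omega_0)=\sqrt2\,e,\qquad\mu(\omega_0^2)=2e .$$
Set $\omega_0$ to zero outside $\{|t|\le L,|Z|\le L\}$. Then multiply it on $\{t>0\}$ by the constant that restores the first identity, and call the result $\omega$. This constant tends to one as $L\to\infty$, so we can fix $L$ with $\mu(Z\omega)>\{e\mu(\omega^2)/\lambda'\}^{1/2}$. For a small fixed $\eta_0>0$ and $b^2=(1+\eta_0)m\mu(\omega^2)$, it follows that
$$m\mu(Z\omega)-b\sqrt N=c_1N\quad\text{for a constant }c_1>0. \tag{9}$$

*Step 2: a subsample.* Write $t=s$. The sample pairs $(t,T)$ have intensity
$$\lambda e^{-1}N(\sqrt V/\nu)\,e^{-t^2/(2\nu^2)}e^t\,dt\,\mathbb P_0(dT).$$
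Given $(t,T)$, we may write $X=\Pi G+(t/\nu)v$, where $\Pi=\mathbf I-vv'$ and $G$ is standard normal.

Call $T$ good if $|\nu^2/V-1|\le V^{-1/4}$. This has $\mathbb P_0$-probability $1-o(1)$. For good $T$ and $|t|\le L$, the intensity eventually exceeds $me^tdt\,\mathbb P_0(dT)$.

By thinning, the sample therefore contains the good members of an i.i.d. sequence $(t_k,T_k,G_k)$, $k\le M$. Its three components are independent, $t_k$ has density proportional to $e^t$ on $[-L,L]$, and $T_k,G_k$ are standard normal. The count $M$ is Poisson, and we condition on $M\sim m(e^L-e^{-L})$. Let $\chi_k$ indicate that $T_k$ is good.

*Step 3: reduction to a compact set.* Put $u=(1,T')'$. Each $h\in\mathcal H$ has a unique form
$$h=\theta t+a'T+u'AX,$$
where the last $q$ rows of $A$ form a matrix orthogonal to $R$. For such $A$ with $|A|=1$, the variable $u'AR'T$ has mean zero and variance at most $2$. Thus $\mathbb E\chi|u'Av|=O(V^{-1/2})$. Also $\mathbb E\chi|u'AX|=O(1)$.

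Apply (F3) to $\Delta=\chi uv'$ and $\Delta=\chi uX'$, for which $\mathbb E|\Delta|^2$ is $O(q)$ and $O(N)$ respectively. This gives
$$\sup_{|A|=1}\sum_k\chi_k|u_k'Av_k|=o_p(N),\qquad\sup_{|A|=1}\sum_k\chi_k|u_k'AX_k|=O_p(N). \tag{10}$$

Next, $\mathbb E(\theta t+a'T)_+=\mathbb E(\theta t+|a|Z)_+$ is bounded away from zero on $|(\theta,a)|=1$. By (F3) with $\Delta=\chi(t,T)$, there is $c_2>0$ such that w.h.p.
$$\sum_k\chi_k(\theta t_k+a'T_k)_+\ge c_2N|(\theta,a)|\quad\text{for all }(\theta,a).$$

If $h\le0$ at a point, then $(\theta t+a'T)_+\le|u'AX|$ there. Take $K$ large. Outside an event of arbitrarily small probability, every nonzero $h$ that is nonpositive at all good points then has a positive multiple in
$$\mathcal K=\{h:|A|=1,\ |(\theta,a)|\le K\}.$$
It remains to show, for fixed $K$, that w.h.p. every $h\in\mathcal K$ is positive at some good point.

*Step 4: comparison.* Condition on the $(t_k,T_k)$. Let $\mathcal W$ be the compact set of vectors $w\ge0$ that are supported on the good points and satisfy $\sum_kw_k^2u_ku_k'\preceq b^2\mathbf I$. Put $x_k=\Pi_kA'u_k$, and let $H$ be a standard normal $(q+1)\times p$ matrix. On $\mathcal K\times\mathcal W$ define
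$$\mathsf X=\sum_kw_kx_k'G_k+bZ_0,\qquad\mathsf Y=\sum_kw_k|x_k|Z_k+b\langle A,H\rangle,$$
$$\psi=\sum_kw_k\{\theta t_k+a'T_k+(t_k/\nu_k)u_k'Av_k\}.$$
Then $\mathsf X+\psi=\sum_kw_kh(T_k,X_k)+bZ_0$. The covariance of $\mathsf X$ minus that of $\mathsf Y$ is
$$\tfrac12b^2|A-\tilde A|^2-\sum_kw_k\tilde w_k(|x_k||\tilde x_k|-x_k'\tilde x_k).$$
This vanishes when $A=\tilde A$. It is nonnegative because $|x_k||\tilde x_k|-x_k'\tilde x_k\le\frac12|(A-\tilde A)'u_k|^2$ and $\sum_kw_k\tilde w_ku_ku_k'\preceq b^2\mathbf I$. Hence (F2) applies.

*Step 5: a lower bound for $\mathsf Y+\psi$.* Take $w_k=\chi_k\omega(t_k,Z_k)$. Applying (F4) to the vectors $\omega(t_k,Z_k)u_k$ shows that $w\in\mathcal W$ w.h.p. The sums $\sum_kw_kt_k$ and $\sum_kw_kT_k$ are centred, with second moments $O(Nq)$. Together with (10), this gives $\sup_{\mathcal K}|\psi|=o_p(N)$.

The numbers $w_kZ_k$ are bounded. By (10), replacing $|x_k|$ by $|A'u_k|=\langle AA',u_ku_k'\rangle^{1/2}$ in $\mathsf Y$ costs $o_p(N)$. The square root is within $\eta$ of the $(2\eta)^{-1}$-Lipschitz function $(x_++\eta^2)^{1/2}-\eta$, and $AA'$ has nuclear norm one. So (F3) and (F4) bound the expected uniform deviation of the resulting sum from its mean by $O(\eta N+\eta^{-1}\sqrt{Nq})$. Letting $\eta\to0$ slowly, we obtain uniformly in $A$
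$$\sum_kw_kZ_k|x_k|=m\mu(Z\omega)\,\mathbb E|A'u|+o_p(N). \tag{11}$$

Let $B$ be the part of the singular value decomposition of $A$ with singular values at most $q^{-1/4}$. Then $A-B$ has nuclear norm at most $q^{1/4}$. The Gaussian Poincaré inequality gives $\mathbb E|A'u|\ge\mathbb E|B'u|\ge|B|-q^{-1/4}$. Hence, uniformly in $A$,
$$|\langle A,H\rangle|\le|B||H|+q^{1/4}\|H\|\le\{\mathbb E|A'u|+o_p(1)\}\sqrt N. \tag{12}$$

Finally, $\mathbb E|A'u|^2=1$ and $\mathbb E|A'u|^4\le3$, so $\mathbb E|A'u|\ge3^{-1/2}$ by Hölder's inequality. Combining (9), (11) and (12) yields $\min_{\mathcal K}\max_{\mathcal W}(\mathsf Y+\psi)\ge c_1N/2$ w.h.p. By (F2), the same holds for $\mathsf X+\psi$. Since $bZ_0=O_p(\sqrt N)$, w.h.p. every $h\in\mathcal K$ is positive at some good point. ∎

### Proof of Theorem 3

The statement is equivariant under linear maps of $T$, so we use the coordinates (2), in which $\Sigma_{T|J}=\mathbf I$. Define $\gamma^*$ by $\gamma^{*\prime}g=s$. For $|\gamma-\gamma^*|\le\eta$,
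$$e^{-\gamma'g}\le\exp\{-s+\eta(1+|T|^2+|X|^2)\}.$$
We have $|s|\le\rho_1(|T|^2+|X|^2)/2$ with $\rho_1<1$. So for small $\eta$, this envelope times any polynomial is square integrable under $\mathbb P$.

The strictly convex function $\mathbb Ee^{-\gamma'g}$ has gradient $-\sqrt\Lambda\,\mathbb E_0g=0$ at $\gamma^*$. The uniform law of large numbers near $\gamma^*$ and convexity imply that, almost surely, $\hat\gamma$ eventually exists and tends to $\gamma^*$.

By (2) and the symmetry $X\mapsto-X$ of $\mathbb P_0$,
$$\mathbb E[e^{-s}f(T)]=\sqrt\Lambda\,\mathbb E_0f(T),\qquad\mathbb E[e^{-2s}f(T)]=\mathbb Ef(T).$$
The uniform law now gives, almost surely,
$$\sum_i\hat w_iT_iT_i'\to\Sigma_{T|J},\qquad n\sum_i\hat w_i^2\to\Lambda^{-1},\qquad n\sum_i\hat w_i^2T_iT_i'\to\Lambda^{-1}\Sigma_T .$$
The envelope also gives $\max_in\hat w_i^2|T_i|^2\to0$.

Let $\tilde\varepsilon=\varepsilon+\alpha_P'\{X_P-\mathbb E(X_P\mid X_J)\}$. It has mean zero and variance $\sigma_J^2$, and is independent of $(T,X_J)$. By (1),
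$$\hat\beta_J-\beta=\Big(\sum_i\hat w_iT_iT_i'\Big)^{-1}\sum_i\hat w_iT_i\tilde\varepsilon_i .$$
The Lindeberg central limit theorem, applied conditionally on the $(T_i,X_i)$, finishes the proof. ∎

### Proof of Theorem 4

Transform $T$ so that $\Sigma_T=\mathbf I$. Put $M=\Sigma_{T|C}^{-1}$ and $\tilde M=\Sigma_{T|J}^{-1}\succeq M$. By Theorem 3,
$$\Gamma_{C\cup P}=\sigma^2\det(M)M^2,\qquad\Gamma_J=\sigma_J^2\det(\tilde M)\tilde M^2 .$$
Let $\ell(c)=\frac12\{(1-c)k_0+\sqrt{4c+(1-c)^2k_0^2}\}$. This is the positive root of $\ell-c/\ell=(1-c)k_0$, and $\mathcal G(\kappa)=\max_cc\,\ell(c)^2$.

**Part (i).** Let $Q=M^{1/2}\tilde M^{-1}M^{1/2}\preceq\mathbf I$ have smallest eigenvalue $c$. For $a\neq0$, put $x=\tilde Ma/|\tilde Ma|$ and $y=M^{1/2}QM^{-1/2}x$. Then
$$\frac{a'\Gamma_{C\cup P}a}{a'\Gamma_Ja}=\frac{\sigma^2}{\sigma_J^2}\det(Q)|y|^2\le c|y|^2. \tag{13}$$

Set $u=y-x$ and $v=y-cx$. Since $(Q-\mathbf I)(Q-c\mathbf I)\preceq0$, we have $u'M^{-1}v\le0$. Some $r>0$ satisfies $\|\mathbf I-rM^{-1}\|=(\kappa-1)/(\kappa+1)$. As in Wielandt's inequality, it follows that $u'v\le\frac{\kappa-1}{\kappa+1}|u||v|$, and hence
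$$u'v\le(k_0^2-1)^{1/2}\{|u|^2|v|^2-(u'v)^2\}^{1/2}.$$
Write $y=y_1x+y_\perp$ with $y_\perp\perp x$. The last inequality becomes
$$|y|^2+c\le(1+c)y_1+(1-c)(k_0^2-1)^{1/2}|y_\perp|\le|y|\sqrt{4c+(1-c)^2k_0^2},$$
where the second step is Cauchy–Schwarz. Thus $|y|\le\ell(c)$, and (13) proves (i).

**Part (ii).** At $c=1$ we have $c\,\ell(c)^2=1$. For $0<c<1$, the inequality $\ell(c)\le c^{-1/2}$ is equivalent to $(1-c)k_0\le c^{-1/2}-c^{3/2}$, that is, to $k_0\le(1+c)/\sqrt c$. This holds for every such $c$ exactly when $k_0\le2$, or equivalently $\kappa\le7+4\sqrt3$.

As $\kappa\to\infty$, $\mathcal G(\kappa)/k_0^2\to\max_cc(1-c)^2=4/27$ and $k_0^2\sim\kappa/4$.

**Part (iii).** Let $c\in(0,1)$ attain $\mathcal G(\kappa)$. Let $z=(z_1+z_2)/\sqrt2$, where $z_1,z_2$ are unit eigenvectors of $M$ for its extreme eigenvalues. Take one standard normal instrument with loading $\sqrt{1-c}\,M^{-1/2}z$, and set
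$$Q=\mathbf I-(1-c)zz',\qquad\Sigma=M^{-1/2}QM^{-1/2}\succ0 .$$
This preserves $\Sigma_{T|C}=M^{-1}$, and hence the law of $(Y,T,X_C,X_P)$. For $J=C\cup P\cup I$ we have $\sigma_J^2=\sigma^2$, $\tilde M=\Sigma^{-1}$ and $\det Q=c$.

Note that $|M^{1/2}z|\,|M^{-1/2}z|=k_0$. On the plane spanned by $z_1$ and $z_2$, the map $M^{1/2}QM^{-1/2}$ therefore has determinant $c$ and squared Frobenius norm $2c+(1-c)^2k_0^2$. Its two singular values have product $c$ and difference $(1-c)k_0$, so the larger is $\ell(c)$. Take $x$ to be the corresponding right singular vector and $a=\tilde M^{-1}x$. The ratio in (13) then equals $\mathcal G(\kappa)$. ∎
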